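\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}

\title{Adam with Stochastic Rounding: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding (SR) allows large models to be trained without a high-precision copy of the weights. The main theoretical result of Ozkara, Yu and Park (2025) is a non-convex convergence bound for Adam with SR in the update step. Most of its proof deals with the correlation between the numerator and the denominator of the update, by means of a surrogate step size and two weighted Young inequalities. We replace this machinery with a scalar lemma whose proof rests on $\sqrt z\ge z$ for $z\in[0,1]$ and the nonnegativity of a square. The complete convergence proof then fits on one page. In the range of the stability constant $\epsilon$ that the original proof implicitly requires, it gives at most half of the original bound. A short extension covers every $\epsilon>0$, with a necessary change to the constant in the $O(1/T)$ term.
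\end{abstract}

\section{Introduction}

When weights are stored in low precision, nearest rounding erases small updates, whereas stochastic rounding (SR) preserves them on average. \citet[Theorem~2]{ozkara} quantified the cost of SR for the Adam optimizer \citep{adam} without momentum. Their bound is the full-precision bound of \citet{defossez}, up to a constant, plus a term proportional to the resolution of the number format.

The hard part of that proof concerns Adam itself. In one coordinate the update is $u=g/\sqrt{b^2+g^2}$, where $g$ is the new stochastic gradient and $b$ is determined by the past. Since $g$ also appears in the denominator, $\E u$ need not have the sign of $\E g$. The usual remedy is to approximate $u$ by $g/\tilde b$ for a surrogate $\tilde b$, and then to estimate a difference of reciprocal square roots.

We go in the other direction and approximate the gradient by a multiple of the update:
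\[
|g-bu|\le |g|\,u^2 .
\]
No reciprocal of $b$ appears. The error is a bounded multiple of $u^2$, which has to be summed anyway to control the smoothness term. Our contributions are the following.
\begin{itemize}
\item We give a self-contained proof of the convergence theorem that uses no surrogate step size and no Young inequality. No error term has to be absorbed into the descent term.
\item As a by-product, every coefficient in the bound is at least halved when $\epsilon\le R^2$, where $R$ bounds the gradients. The coefficient of the initial optimality gap becomes sharp.
\item We show that the explicit constant in the appendix of \citet{ozkara} cannot be valid for all $\epsilon$, and we give one that is.
\end{itemize}

\textbf{Outline.} Section~\ref{sec:background} sets up the problem and illustrates the bias of the update. Section~\ref{sec:adam} specifies the iteration, and Section~\ref{sec:theory} states the results. The main proof is in Appendix~\ref{app:main}, and large $\epsilon$ is treated in Appendix~\ref{app:eps}.

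\subsection{Related works}

\textbf{Stochastic rounding.} \citet{li} analyzed SGD with stochastically rounded weights. They bounded the rounding variance by the resolution times the length of the step, and \citet{ozkara} carried this estimate over to Adam. Inequality \eqref{eq:round} below is the same estimate. \citet{tang} study a different, floating-point error model, in which gradients and optimizer states are also quantized.

\textbf{Convergence of adaptive methods.} The closest proof is that of \citet{defossez}, which builds on \citet{ward} and is followed by \citet{ozkara}. We keep its outer structure, namely the smoothness inequality and the logarithmic bound \eqref{eq:log} on the sum of squared updates. What we replace is its Lemma~5.1, where the surrogate is $\sqrt{b^2+\E g^2}$.

Other surrogates are known. \citet{hong} substitute an upper bound for $g^2$, and then absorb the resulting error into a fraction of the descent term. \citet{zaheer}, \citet{wang} and \citet{zhang} drop $g^2$ from the denominator, so the idea of comparing with $b$ is already in their work. Their arguments divide by $b$, and their bounds contain negative powers of $\epsilon$ or of the initial accumulator, whereas the theorem considered here allows only a logarithm. Several of these works treat weaker noise assumptions than ours. The step we have not found in earlier work is Lemma~\ref{lem:bias}, which uses $b$ without dividing by it.

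\section{Motivation and Background}\label{sec:background}

Let $F:\bbR^d\to\bbR$ be a differentiable, possibly non-convex loss. It is accessed through independent copies $f_1,f_2,\dots$ of a random function $f$ with $\E\nabla f(x)=\nabla F(x)$ for all $x$. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Stochastic rounding}

Fix a set of representable numbers, and let $\lfloor y\rfloor\le y\le\lceil y\rceil$ be the representable neighbors of $y$. If $y$ is representable, then $Q_{SR}(y)=y$. Otherwise $Q_{SR}(y)$ equals $\lceil y\rceil$ with probability $(y-\lfloor y\rfloor)/(\lceil y\rceil-\lfloor y\rfloor)$, and $\lfloor y\rfloor$ with the remaining probability. Thus $\E Q_{SR}(y)=y$. Vectors are rounded coordinatewise, with fresh randomness at each iteration.

\subsection{Bias of the adaptive update}

\textbf{Example.} Let $g=3$ with probability $1/3$ and $g=-1$ otherwise, and put $u=g/\sqrt{b^2+g^2}$. Then $\E g=1/3$, but $\E u\to-1/3$ as $b\to0$. For small $b$ the expected step therefore goes uphill, which is the phenomenon behind the counterexamples of \citet{reddi}. In the same limit $|u-g/b|$ diverges, while $|g-bu|$ stays below $3$. This suggests working with the second difference.

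\section{Adam Optimizer with SR}\label{sec:adam}

We study the iteration analyzed by \citet{ozkara}. It has no momentum or weight decay, and only the weights are rounded. Fix $\alpha,\epsilon>0$ and $\beta_2\in(0,1)$. Starting from $v_0=0$ and a representable $x_1$, set, coordinatewise,
\begin{equation}\label{eq:adam}
g_t=\nabla f_t(x_t),\qquad v_t=\beta_2v_{t-1}+g_t^2,\qquad
u_t=\frac{g_t}{\sqrt{\epsilon+v_t}},\qquad x_{t+1}=Q_{SR}(x_t-\alpha_tu_t).
\end{equation}
The learning rate is
\[
\alpha_t=\alpha\sqrt{n_t}\le\alpha\kappa,\qquad\text{where}\quad
n_t=\sum_{j=0}^{t-1}\beta_2^j=\frac{1-\beta_2^t}{1-\beta_2},\qquad \kappa=\frac1{\sqrt{1-\beta_2}}.
\]
The resolution $\Delta$ is a constant that bounds $\lceil y\rceil-\lfloor y\rfloor$ for every number $y$ rounded during the run.

\section{Theoretical Analysis}\label{sec:theory}

We first state the scalar inequality that handles the bias, and then the convergence theorem.

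\subsection{A scalar inequality}

\begin{lemma}[Bias of the update]\label{lem:bias}
Let $g$ be a random variable with $|g|\le R$ and mean $\gamma$. Let $0<b\le M$ be constants, and put $u=g/\sqrt{b^2+g^2}$. Then
\[
\gamma^2\le M\gamma\,\E u+R(R+M)\,\E u^2 .
\]
\end{lemma}

The left side is the squared gradient, with no random weight attached. The two quantities on the right are the first- and second-order terms of the smoothness inequality.

\subsection{Convergence analysis of Adam with SR}

\textbf{Assumptions.} (i) $F\ge F^*$. (ii) There is $R>0$ such that, for each $x$, $\|\nabla f(x)\|_\infty\le R$ almost surely. (iii) $\nabla F$ is $L$-Lipschitz in the Euclidean norm.

For $T\ge1$, write $G_T=\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|^2$ and
\[
D=F(x_1)-F^*,\qquad \ell=\ln\Big(1+\frac{R^2}{\epsilon(1-\beta_2)}\Big),\qquad \Lambda=\ell+T\ln\frac1{\beta_2}.
\]
In this notation, Theorem~2 of \citet{ozkara} asserts that
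\begin{equation}\label{eq:target}
G_T\le\frac CT+\frac{2Rd}{T}\big(2R\kappa+\alpha L\kappa^2\big)\Lambda
+\underbrace{\frac{Rd\Delta L\kappa}{T}\Big(\sqrt{T\ell}+T\sqrt{\ln(1/\beta_2)}\Big)}_{\text{quantization error}}
\end{equation}
with $C$ independent of $T$. The constant $A$ of their main text is $C+2Rd(2R\kappa+\alpha L\kappa^2)\ell$, and their appendix specifies $C=2RD/\alpha$.

\begin{theorem}[No momentum]\label{thm:main}
Under (i)--(iii), the iteration \eqref{eq:adam} satisfies the following for all $T\ge1$.
\begin{enumerate}
\item[(a)] If $\epsilon\le R^2$, then
\begin{equation}\label{eq:main}
G_T\le\frac{RD}{\alpha T}+\frac{Rd}{T}\Big(R(1+\kappa)+\frac{\alpha L\kappa^2}{2}\Big)\Lambda+\frac{Rd\Delta L\kappa}{2T}\sqrt{T\Lambda}.
\end{equation}
This is at most half of the right side of \eqref{eq:target} with $C=2RD/\alpha$.
\item[(b)] For every $\epsilon>0$, \eqref{eq:target} holds with $C=KD/\alpha+4dR\kappa^2\sqrt\epsilon$, where $K=\sqrt{R^2+(1-\beta_2)\epsilon}$.
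\end{enumerate}
\end{theorem}

Part (a) covers every case reached by the original proof. That proof uses $\sqrt{\epsilon+\tilde v_{t,i}}\le R\alpha_t/\alpha$ for a nonnegative surrogate $\tilde v_{t,i}$, which at $t=1$ forces $\epsilon\le R^2$. The condition is explicit in \citet{defossez}, and it cannot simply be dropped.

\begin{proposition}\label{prop:eps}
There is an instance satisfying (i)--(iii), with $\epsilon>R^2$, for which \eqref{eq:target} fails with $C=2RD/\alpha$.
\end{proposition}

\textbf{Remark (indexing).} We number the iterates from $x_1$, as in Algorithm~1 of \citet{ozkara}. Their appendix starts from $x_0$, so their average can also be read as running over our $x_2,\dots,x_{T+1}$. This changes $TG_T$ by at most $dR^2$. In case (a) we have $\Lambda\ge\ln\frac{1}{\beta_2(1-\beta_2)}\ge\ln4>1$, so the unused half of \eqref{eq:target} covers the change. In case (b), add $dR^2$ to $C$.

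\textbf{Remark (sharpness).} The numerical coefficient of $RD/(\alpha T)$ in \eqref{eq:main} cannot be lowered. Take $d=1$, no rounding, and $f=F$ with $F'(x)=\max(-1,\min(x,1))$, so that $R=L=1$. For $T\ge2$, let $\epsilon=1$, $\alpha=T^{-1/2}$, $\beta_2=1-1/T$ and $x_1=1+\sqrt T$. While $x_t\ge1$, each step has length at most $\alpha$, so $G_T=1$. As $T\to\infty$, the first term of \eqref{eq:main} tends to $1$ and the others tend to $0$.

\section{Conclusion}

The convergence bound for Adam with SR follows from three short estimates, which control the bias of the update, the second moment of a rounded step, and the sum of squared updates. The last two were already elementary. The first becomes equally short once the gradient is expressed through the update, and this also improves the constants. We have not treated momentum, or the separate results of \citet{ozkara} on implicit regularization and nearest rounding.

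\newpage
\appendix

\section{Convergence of Adam with Rounded Updates}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:bias}}

We have $|u|\le1$ and $bu=g\sqrt{1-u^2}$. Since $1-u^2\le\sqrt{1-u^2}\le1$, it follows that $|g-bu|\le Ru^2$. Taking expectations and writing $\mu=\E u$,
\[
\gamma=b\mu+e,\qquad |e|\le R\,\E u^2 .
\]
Multiply this identity once by $\gamma$ and once by $\mu$. As $|\gamma|\le R$, $|\mu|\le1$ and $b\mu^2\ge0$, we get
\[
\gamma^2\le b\gamma\mu+R|e|,\qquad 0\le\gamma\mu+|e| .
\]
Adding $M-b\ge0$ times the second inequality to the first gives $\gamma^2\le M\gamma\mu+(R+M)|e|$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Each coordinate moves by at most $\alpha\kappa+\Delta$ per step, so all expectations below are finite. Put $b_{t,i}=\sqrt{\epsilon+\beta_2v_{t-1,i}}$ and $S_i=\sum_{t=1}^Tu_{t,i}^2$. Assumption (ii) gives $v_{t,i}\le R^2n_t\le R^2\kappa^2$.

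\textbf{Sum of squared updates.} We have
\[
u_{t,i}^2\le-\ln(1-u_{t,i}^2)=\ln\frac{\epsilon+v_{t,i}}{\epsilon+\beta_2v_{t-1,i}}
\le\ln\frac{\epsilon+v_{t,i}}{\epsilon+v_{t-1,i}}+\ln\frac1{\beta_2}.
\]
The sum over $t$ telescopes, so almost surely
\begin{equation}\label{eq:log}
S_i\le\Lambda .
\end{equation}

\textbf{Descent with rounding.} Let $x$ be a representable number, $a\in\bbR$, and $h=Q_{SR}(x+a)-x$. Rounding $x+a$ cannot cross $x$, so $h$ has a fixed sign and $\E|h|=|\E h|=|a|$. Since $|h|\le|a|+\Delta$,
\begin{equation}\label{eq:round}
\E h=a,\qquad \E h^2\le a^2+\Delta|a| .
\end{equation}
By (iii), $F(x_{t+1})\le F(x_t)+\nabla F(x_t)^\top(x_{t+1}-x_t)+\frac L2\|x_{t+1}-x_t\|^2$. Average over the rounding at step $t$, using \eqref{eq:round} with $a=-\alpha_tu_{t,i}$ in each coordinate. Then take full expectations and sum over $t$. With $\alpha_t\le\alpha\kappa$ and $\sum_t|u_{t,i}|\le\sqrt{TS_i}$, this gives
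\begin{equation}\label{eq:descent}
P:=\sum_{t=1}^T\alpha_t\,\E\big[\nabla F(x_t)^\top u_t\big]
\le D+\frac L2\sum_{i=1}^d\E\Big[\alpha^2\kappa^2S_i+\Delta\alpha\kappa\sqrt{TS_i}\Big].
\end{equation}

\textbf{Bounding the gradients.} Because $\epsilon\le R^2$, we have $b_{t,i}^2\le R^2(1+\beta_2n_{t-1})=R^2n_t$. Condition on everything before $f_t$ is drawn, which fixes $x_t$ and $b_{t,i}$. Apply Lemma~\ref{lem:bias} with $g=g_{t,i}$, $\gamma=\nabla_iF(x_t)$, $b=b_{t,i}$ and $M=R\alpha_t/\alpha\le R\kappa$. Taking expectations and summing over $i$ and $t$,
\[
TG_T\le\frac R\alpha\,P+R^2(1+\kappa)\sum_{i=1}^d\E S_i .
\]
Substituting \eqref{eq:descent} and \eqref{eq:log} proves \eqref{eq:main}. The comparison with \eqref{eq:target} follows from $1+\kappa\le2\kappa$ and $\sqrt{T\Lambda}\le\sqrt{T\ell}+T\sqrt{\ln(1/\beta_2)}$. \qed

\section{Arbitrary Stability Constants}\label{app:eps}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

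Inequalities \eqref{eq:log} and \eqref{eq:descent} hold for every $\epsilon>0$, so only the last step changes. Since $(1-\beta_2)n_t=1-\beta_2^t$,
\[
b_{t,i}^2\le\epsilon+R^2n_t=K^2n_t+\epsilon\beta_2^t .
\]
We may therefore apply Lemma~\ref{lem:bias} with $M=K\alpha_t/\alpha+\delta_t$, where $\delta_t=\sqrt\epsilon\,\beta_2^{t/2}$. The term $\delta_t$ adds at most $2R\delta_t$ to the right side of the lemma, and $\sum_t\delta_t\le\sqrt\epsilon/(1-\sqrt{\beta_2})\le2\kappa^2\sqrt\epsilon$. Summing as before and using \eqref{eq:descent},
\[
TG_T\le\frac{KD}{\alpha}+4dR\kappa^2\sqrt\epsilon
+\sum_{i=1}^d\E\Big[R^2S_i+\Big(R\kappa+\frac{\alpha L\kappa^2}{2}\Big)KS_i+\frac{\Delta L\kappa}{2}\sqrt{TK^2S_i}\Big].
\]
From $\epsilon u_{t,i}^2\le R^2$, $1-\beta_2\le\ln(1/\beta_2)$ and \eqref{eq:log}, we obtain
\[
K^2S_i\le R^2S_i+(1-\beta_2)TR^2\le2R^2\Lambda .
\]
As $K\ge R$, this also gives $KS_i\le2R\Lambda$. Hence
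\[
TG_T\le C+Rd\big(3R\kappa+\alpha L\kappa^2\big)\Lambda+\frac{Rd\Delta L\kappa}{\sqrt2}\sqrt{T\Lambda},
\]
which implies \eqref{eq:target}. \qed

\subsection{Proof of Proposition~\ref{prop:eps}}

Take $d=1$, $f(x)=F(x)=\sin x$, $F^*=-1$ and $x_1=0$, so that $R=L=D=1$. Let the representable numbers be the integer multiples of $\Delta=0.1$. Set $\alpha=0.1$, $\beta_2=0.99$ and $T=200$, so that $\kappa=10$.

The identity $\E|h|=|a|$ from Appendix~\ref{app:main} gives $\E|x_{t+1}-x_t|=\alpha_t\E|u_t|\le1/\sqrt\epsilon$. Since $\cos^2x\ge1-|x|$, we get $G_T\ge1-T/\sqrt\epsilon$, which tends to $1$ as $\epsilon\to\infty$. In the same limit $\ell\to0$, so the right side of \eqref{eq:target} with $C=2RD/\alpha$ tends to
\[
0.1+60\ln\frac{100}{99}+\sqrt{\ln\frac{100}{99}}<0.81 .
\]
The inequality therefore fails for all sufficiently large $\epsilon$. \qed

\end{document}
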